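# How Much to Weight: Limits of Path-Counting Heuristics in Hyperbolic Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Link prediction heuristics often score two nodes by counting the paths between them, with each intermediate node discounted according to its degree $k$. Shi and Meyer argued for the weight $1/k$ in hyperbolic random graphs. We study how well such counts can reflect long latent distances. Our setting is the Poissonized threshold model with $N$ expected nodes, constant average degree, and degree exponent $2\alpha+1\in(2,3)$.

We construct an index that counts simple paths of length $O(\log\log N)$ with the weight $k^{-(2-2\alpha)}$. With high probability, it recovers the distance of any prescribed distant pair, if the pair is connected, to within $O((\log\log N)^2)$. No other weight $k^{-\gamma}$ with $\gamma\ge0$ has this property: under every decreasing calibration, some connected distant pair suffers an error of order $\log N$ with probability bounded away from zero. The same lower bound holds for the $1/k$-weighted Katz index with fixed damping, although we show that this index is accurate between low-degree nodes. When walks are counted with $\gamma<1$, there is a probability bounded away from zero that an antipodal pair scores at least as high as a much closer connected pair at every length.

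## 1 Introduction

A similarity index assigns a score to each pair of nodes, and link prediction ranks the pairs by that score. Pairs without common neighbors require a global index, such as the number of $l$-hop paths or the Katz index (Katz, 1953). These counts are often modified by discounting intermediate nodes of high degree $k$. Weights in use include $1/\log k$ (Adamic and Adar, 2003), $k^{-1/2}$ (Kovács et al., 2019) and $1/k$ (Zhou et al., 2009).

Shi and Meyer (2026) examined this choice in the hyperbolic random graph (HRG). They obtained the weight $1/k$ for common neighbors from an approximate variance calculation. They extended it to $l$-hop paths by minimizing an upper bound on a variance, and then applied it to the Katz index. In their experiments, weighting improves the rank correlation between these indices and the latent distance. This leaves a question:

*How closely can a weighted path count follow the latent distance, and which weight does it take?*

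We answer it at the scale of the disk radius $R\sim2\log N$, for distant pairs in sparse HRGs with $\frac12<\alpha<1$. Our criterion is the one a ranking needs: a single decreasing function should turn the score into the distance. This differs from the variance criterion of Shi and Meyer, and it selects a different weight.

### 1.1 Main Contribution and Organization

- We define the hyperbolic path index (HPI), which counts short simple paths with the weight $k^{-(2-2\alpha)}$. It estimates the distance of a connected distant pair to within $O(\log^2R)$, without using the radii of the pair.
- We find the long-range decay of simple path counts with larger exponents, and of the Katz index with exponent at least $1$ and fixed damping. These indices are accurate between low-degree nodes but jump between hubs. The jumps force an error of order $R$, even after normalization by any function of the two radii.
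- We construct an example in which smaller exponents give the wrong order at every path length at once. For walks, it covers all exponents in $[0,1)$.

Table 1 summarizes the results.

| Weight $k^{-\gamma}$ | Short simple paths | Katz index (walks) |
|---|---|---|
| $0\le\gamma<2-2\alpha$ | $\Omega(R)$, Theorem 5.4 | $\Omega(R)$, Theorem 5.4 |
| $\gamma=2-2\alpha$ | $O(\log^2R)$, Theorem 4.1 | $\Omega(R)$, Theorem 5.4 |
| $2-2\alpha<\gamma<1$ | $\Omega(R)$, Theorem 5.3 | $\Omega(R)$, Theorem 5.4 |
| $\gamma\ge1$ | $\Omega(R)$, Theorem 5.3 | $\Omega(R)$ for fixed damping, Theorem 5.3 |

*Table 1: Error of the best decreasing calibration at the least favorable positions of a connected distant pair. All latent distances are at most $2R$.*

**Organization of this paper:** Section 3 defines the model and the indices. Section 4 presents HPI, and Section 5 gives the lower bounds. Section 6 applies the results to rooted PageRank and effective distance. The appendices contain the proofs.

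## 2 Related Work

Sarkar et al. (2011) analyzed link prediction heuristics in Euclidean latent spaces, and Arias-Castro et al. (2021) bounded the error of graph distance there. Hashimoto et al. (2015) related Laplace-transformed hitting times to latent distance, in Euclidean graphs of growing degree on which the random walk has a diffusion limit. Their statistic is a close relative of the weighted Katz index.

The HRG is due to Krioukov et al. (2010). Its typical graph distances are of order $\log\log N$ (Abdullah et al., 2017). Kiwi et al. (2022) studied its hitting times and effective resistances. Komjáthy et al. (2023) studied cheapest paths when edge costs are polynomial in the expected degrees. The closest work is Shi and Meyer (2026). We know of no earlier theorem giving the typical size of a degree-weighted Katz index, or of a weighted count of long paths, between distant nodes of an HRG.

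Several of our tools are borrowed. The coordinates of Section 3.2 follow Bringmann et al. (2019). Paths whose degrees grow doubly exponentially, and the matching limits on that growth, are standard in the study of typical distances (Dereich et al., 2012; Abdullah et al., 2017). The crossing argument in Appendix B adapts an observation of Fountoulakis and Müller (2018). Walk counts are known to localize at hubs (Martin et al., 2014), and Massoulié (2014) used simple paths in place of walks for community detection.

## 3 Preliminaries

### 3.1 Hyperbolic Random Graphs

Fix $\alpha\in(\frac12,1)$ and $\nu>0$, and put $R=2\log(N/\nu)$. The *random nodes* form a Poisson process with $N$ expected points in the hyperbolic disk of radius $R$ and curvature $-1$. Their angles are uniform, and their radial density is
$$\rho(r)=\frac{\alpha\sinh\alpha r}{\cosh\alpha R-1}.$$
We add *query nodes* $i,j$ at prescribed positions, which may depend on $N$ and have radii in $[2,R]$. Two nodes are adjacent, written $u\sim v$, when $d_{uv}\le R$. The degree of $u$ is $k_u$.

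A pair is *connected* if its nodes lie in the same component. It is *distant* if
$$d_{ij}\ge R+\log^2R.$$
"With high probability" (w.h.p.) means with probability $1-o(1)$ as $N\to\infty$, uniformly in the prescribed positions. Constants may depend on $\alpha$, $\nu$ and the fixed parameters of an index.

Almost all pairs of random nodes are distant. By the Mecke formula (Last and Penrose, 2017), a statement that holds w.h.p. for every distant query pair therefore holds for all but $o(N^2)$ pairs of random nodes. A positive fraction of these pairs are connected (Bode et al., 2015).

### 3.2 Popularity and Separation

Write
$$n=e^{R/2},\qquad \sigma=2\alpha-1,\qquad \gamma_*=1-\sigma=2-2\alpha .$$
The *popularity* of a node is $w_u=e^{(R-r_u)/2}\in[1,n]$. The *separation* of two nodes is $|u-v|=n\,\Delta\theta_{u,v}/2$, which is arc length on a circle of length $\pi n$. We use three facts, verified in Appendix A.

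First, the intensity $\mu$ of the random nodes, per unit of arc length, is
$$\text{at most } Cw^{-2-\sigma}\,dw,\quad\text{and at least } cw^{-2-\sigma}\,dw\ \text{ for } w\le n/e. \tag{1}$$
Second,
$$u\sim v\ \Rightarrow\ |u-v|\le3w_uw_v,\qquad |u-v|\le\tfrac12w_uw_v\ \Rightarrow\ u\sim v, \tag{2}$$
where the latter implication assumes $r_u,r_v\ge2$. Third, put $\Delta=|i-j|$ and $D=\Delta/(w_iw_j)$. If $d_{ij}\ge R$, then
$$\log D=\tfrac12(d_{ij}-R)+O(1). \tag{3}$$
Throughout, $a=\log w_i$, $b=\log w_j$ and $L=\log\Delta$.

### 3.3 Path-Counting Indices

A *walk* may repeat nodes, while a *simple path* may not. The $\gamma$-weight of a walk $(z_0,\dots,z_l)$ is $\prod_{t=1}^{l-1}k_{z_t}^{-\gamma}$.

**The weighted Katz index.** For a damping factor $\beta$,
$$\mathrm{Katz}_\gamma(i,j)=\sum_{l\ge1}\beta^l\cdot\big(\text{total $\gamma$-weight of the $l$-step walks from $i$ to $j$}\big).$$
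This is the version computed by a matrix inverse. The case $\gamma=1$ is the index $\mathrm{Katz}^*$ of Shi and Meyer.

**The simple path index.** Put $H=\lfloor\log R/\log(1/\sigma)\rfloor$ and $T=3H$. We write $P_\gamma(i,j)$ for the total $\gamma$-weight of the simple paths from $i$ to $j$ with at most $T$ steps.

## 4 The Hyperbolic Path Index

The nodes of an HRG have radial density roughly proportional to $e^{\alpha r}$, and degree roughly proportional to $e^{-r/2}$. The weight $k^{-\gamma}$ changes their effective density to $e^{(\alpha+\gamma/2)r}$. This matches the growth $e^r$ of hyperbolic area exactly when $\gamma=2-2\alpha$. Since area does not depend on the choice of origin, this exponent is the natural candidate for an index that depends on distance alone. We define
$$\mathrm{HPI}(i,j)=P_{2-2\alpha}(i,j).$$

**Theorem 4.1.** *Let $i,j$ be a distant pair. W.h.p., if the pair is connected, then*
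$$\big|\,R-2\log\mathrm{HPI}(i,j)-d_{ij}\,\big|\le C\log^2R .$$
*If $w_i,w_j\ge(\log R)^{1/4}$, then the pair is connected w.h.p.*

The proof is in Appendix B. The estimate uses only the observed graph and the parameters $\alpha$ and $R$. One formula serves two hubs, two boundary nodes, or one of each. At $\alpha=3/4$, the weight is the square-root weight of Kovács et al. (2019).

**Calculating HPI.** Color coding (Alon et al., 1995) gives sufficient accuracy. Color the nodes independently with $T+1$ colors. Dynamic programming over color sets finds, from one source to all targets, the total weight $X$ of the paths with no repeated color.

We have $X\le\mathrm{HPI}$ and $\mathbb EX\ge e^{-T-1}\mathrm{HPI}$. Hence $X\ge\frac12e^{-T-1}\mathrm{HPI}$ with probability at least $\frac12e^{-T-1}$. The maximum over $O(e^T\log N)$ colorings therefore determines $\log\mathrm{HPI}$ to within $O(\log R)$ w.h.p. The time per source is $N(\log N)^{O(1)}$, where the exponent depends on $\alpha$.

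## 5 Lower Bounds for Other Weights

### 5.1 Larger Exponents

A short path cannot reach a hub at once. To arrive at popularity $e^x$, it must first pass through popularities of about $e^{\sigma x},e^{\sigma^2x},\dots$, going back to the popularity $e^a$ of its starting node. The logarithm of the product of these popularities is
$$\psi_a(x)=\sum_{h\ge0}\sigma^hx\;\mathbf 1\{\sigma^hx>a\}.$$
A path between distant nodes climbs from both ends and crosses on one long edge. Accordingly, define
$$I=\Big[\frac{\sigma L}{1+\sigma},\frac{L}{1+\sigma}\Big],\qquad \Psi(a,b,L)=\inf_{x\in I}\big\{\psi_a(x)+\psi_b(L-x)\big\}.$$
The function $\Psi$ is discontinuous, so we state the result with slightly shifted arguments. Put $\delta=10\log R/(1-\sigma)$ and $\Psi^\pm=\Psi(a\pm3\delta,\,b\pm3\delta,\,L)$.

**Theorem 5.1.** *Let $S$ be either $P_\gamma$ with fixed $\gamma>\gamma_*$, or $\mathrm{Katz}_\gamma$ with fixed $\gamma\ge1$ and fixed $\beta\in(0,1)$. Let $i,j$ be a distant pair with $a,b\le\sigma L/(1+\sigma)$. W.h.p., if the pair is connected, then*
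$$(\gamma-\gamma_*)\Psi^+-C\log^2R\ \le\ -\log S(i,j)-\frac{d_{ij}-R}{2}\ \le\ (\gamma-\gamma_*)\Psi^-+C\log^2R .$$

The proof is in Appendix C. For low-degree endpoints the formula simplifies. Since
$$0\le \frac{x}{1-\sigma}-\psi_a(x)\le\frac{\max(a,0)}{1-\sigma},$$
we have $\Psi^\pm=L/\gamma_*+O(\log R)$ whenever $a,b\le\log R$. In that case (3) gives $L=\frac12(d_{ij}-R)+O(\log R)$, and the hypothesis on $a,b$ holds for every distant pair. This proves the following corollary.

**Corollary 5.2.** *Let $S$ be as in Theorem 5.1, and let $i,j$ be a distant pair with $w_i,w_j\le R$. W.h.p., if the pair is connected, then*
$$-\log S(i,j)=\frac{\gamma}{4(1-\alpha)}\,(d_{ij}-R)+O(\log^2R).$$

Thus $\mathrm{Katz}^*$ does estimate long distances between low-degree nodes, which supports the proposal of Shi and Meyer for such pairs. Between hubs, however, a small increase in distance can force an extra intermediate node of polynomial degree. The index then drops by a power of $N$. No rescaling by endpoint radii repairs this.

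**Theorem 5.3.** *Let $S$ be as in Theorem 5.1, and fix*
$$0<\varepsilon<\varepsilon_0=\frac{\sigma\gamma_*}{8}\Big(1-\frac{\gamma_*}{\gamma}\Big).$$
*Let $f$ be nonincreasing and $\chi$ positive. Both are deterministic functions and may depend on $N$. There is a distant pair, connected w.h.p., such that w.h.p.*
$$\big|f\big(\chi(r_i,r_j)\,S(i,j)\big)-d_{ij}\big|>\varepsilon R .$$

For $\mathrm{Katz}^*$, the constant is $\varepsilon_0=(2\alpha-1)^2(1-\alpha)/4$. The proof is in Appendix C.4.

### 5.2 Smaller Exponents

With too little discounting, an extra step among the hubs multiplies a count by a power of $N$. A pair that happens to reach the hubs a few steps early then outscores a much closer pair.

Fix $\varepsilon\in(0,1)$ and place four query nodes at radius $R$. Put $i$ at angle $0$, put $j$ at separation $n^\varepsilon$ from $i$, and put $i',j'$ at angles $\pm\pi/2$. Then
$$d_{ij}=(1+\varepsilon)R+O(1),\qquad d_{i'j'}=2R .$$

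**Theorem 5.4.** *Let $W_l(u,v)$ be one of the following counts.*

*(a) For $l\ge1$, the total weight of the $l$-step walks from $u$ to $v$, where an intermediate node of degree $k$ contributes a factor $g(k)$. Here $k^{-\gamma}\le g(k)\le1$ for a fixed $\gamma\in[0,1)$.*

*(b) For $1\le l\le T$, the total $\gamma$-weight of the $l$-step simple paths from $u$ to $v$, for a fixed $\gamma\in[0,\gamma_*)$.*

*With probability bounded away from zero as $N\to\infty$, all four query nodes lie in one component and*
$$W_l(i',j')\ge N\,W_l(i,j)\qquad\text{for every such } l .$$

The proof is in Appendix D. On this event, every index $\sum_lc_lW_l$ with $c_l\ge0$ scores the antipodal pair at least as high as the closer pair. This holds even if the coefficients are chosen after seeing the graph. Every nonincreasing calibration therefore errs by at least $(1-\varepsilon)R/2-O(1)$ on one of the two pairs.

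Part (a) includes the unweighted and square-root-weighted Katz indices, for every damping factor at which they converge. Together with Corollary 5.2, it shows that $1$ is the smallest nonnegative exponent for which the Katz index estimates long distances between low-degree nodes to within $o(R)$.

## 6 Applications

**Rooted PageRank.** Consider a random walk that returns to $i$ with fixed probability $1-\beta$ at each step. Its stationary probability at $j\ne i$ is $(1-\beta)\mathrm{Katz}_1(i,j)/k_i$. For the pairs in Corollary 5.2, this equals
$$\Delta^{-1/(2-2\alpha)}\,e^{O(\log^2R)} .$$

**Effective distance.** Brockmann and Helbing (2013) give a step of transition probability $p$ the length $1-\log p$. For the simple random walk, their distance is
$$d_{\rm eff}(i,j)=\min\sum_{t<l}(1+\log k_{z_t}),$$
where the minimum is over paths $(z_0,\dots,z_l)$ from $i$ to $j$. We have $e^{-d_{\rm eff}}\le\mathrm{Katz}_1$ with $\beta=1/e$, and Lemma B.2 supplies a path that attains the resulting bound up to $O(\log^2R)$. So for the pairs in Corollary 5.2, w.h.p. if connected,
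$$d_{\rm eff}(i,j)=\frac{d_{ij}-R}{4(1-\alpha)}+O(\log^2R).$$

## 7 Conclusion

In sparse threshold HRGs with $\frac12<\alpha<1$, the weight $1/k$ is the weakest power weight that lets the Katz index follow long distances between low-degree nodes. When the radii vary, this index has an error of the order of the disk radius. Counting simple paths with the weight $k^{-(2-2\alpha)}$ reduces the error to $O(\log^2R)$, and no other nonnegative exponent achieves even $o(R)$.

Our lower bounds concern calibrated path counts, not arbitrary estimators. Our upper bounds hold for each prescribed pair, not for all pairs simultaneously. We have not studied prediction precision at distances close to $R$, and we do not know whether the error $O(\log^2R)$ is sharp.

## Appendix A. Basic Estimates

Put $\Lambda=R^2$. We write $X\lesssim Y$ for $X\le e^{C\log^2R}\,Y$, so this notation absorbs factors $\Lambda^{O(\log R)}$. By (3), a distant pair has $D\ge\Lambda^C$ for every fixed $C$. We always take $N$ sufficiently large.

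### A.1 Verification of (1)–(3)

We have $\rho(r)\le Cw^{-2\alpha}$, with a matching lower bound for $r\ge2$. Since $|dr|=2\,dw/w$, this gives (1).

With $\xi=\sin(\Delta\theta_{u,v}/2)$, the hyperbolic law of cosines reads
$$\cosh d_{uv}=(1-\xi^2)\cosh(r_u-r_v)+\xi^2\cosh(r_u+r_v).$$
Here $\frac2\pi|u-v|\le n\xi\le|u-v|$ and $e^{r_u+r_v}=n^4/(w_uw_v)^2$. Writing $D_{uv}=|u-v|/(w_uw_v)$, we obtain
$$\tfrac{2}{\pi^2}\,e^RD_{uv}^2\ \le\ \cosh d_{uv}\ \le\ e^{R-2}+e^RD_{uv}^2 ,$$
where the upper bound assumes $r_u,r_v\ge2$. Both (2) and (3) follow from this and $\frac12e^d\le\cosh d\le e^d$.

### A.2 Degrees and Growth Along a Walk

**Lemma A.1.** *Suppose there are at most four query nodes. W.h.p. the following hold.*

1. *Every node has radius at least $2$, and every non-isolated node satisfies $w_u/\Lambda\le k_u\le\Lambda w_u$.*
2. *Every random node $z$ has separation more than $w_z^{1+\sigma}/\Lambda$ from every query node.*
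3. *If a walk of at most $\Lambda$ steps leads from a query node to a random node $z$, then some earlier node of the walk has popularity at least $w_z^\sigma/\Lambda^3$.*

*Proof.* The expected number of nodes with $r<2$ is $O(n^{-\sigma})$. By (1) and (2), the number of random neighbors of any other point $u$ is Poisson with mean between $cw_u$ and $Cw_u$. The lower degree bound is trivial for $w_u\le\Lambda$. Otherwise each degree bound fails with probability at most $e^{-c\Lambda}$. A union bound through the Mecke formula proves part 1.

The expected number of nodes violating part 2 is at most $C\Lambda^{-1}\int_1^ndw/w=O(1/R)$.

For part 3, let $M$ be the largest earlier popularity. We may assume $M<w_z$. Every step then covers separation at most $3Mw_z$, so part 2 gives $w_z^{1+\sigma}/\Lambda<3\Lambda Mw_z$. ∎

We call the event in this lemma $\mathcal G$.

### A.3 Ladders

Let $\varphi(s)=s^\sigma\log s$. Choose a constant $s_*\ge e$ such that $\varphi(s)\le s^{(1+\sigma)/2}<s/2$ for $s\ge s_*$.

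Given a *top* $s$ and a *floor* $F$ with $s>F\ge s_*$, put $s_0=s$ and $s_{h+1}=\varphi(s_h)$. Let $m$ be the first index with $s_{m+1}\le F$, and put $\ell_h=\max(s_{h+1},F)$. Assume that $s\ell_0\le8n$. The *ladder* at $i$ consists of the boxes
$$B_h=\{z:\ s_h\le w_z\le2s_h,\ \ |z-i|\le s_h\ell_h/16\},\qquad 0\le h\le m .$$

**Lemma A.2.** *The following hold for $0\le h\le m$, with constants independent of $s$ and $F$.*

1. *The boxes are disjoint, and nodes in consecutive boxes are adjacent. Also $s_h\ge2^{m-h}F$ and $\mu(B_h)\ge c\,\ell_hs_h^{-\sigma}\ge c\log s_h$.*
2. *We have $\log s_h\le\sigma^h\log s+\delta$ and $\log s_h\le C\sigma^hR$. Consequently,*
$$m\le H+C-\frac{\log\log F}{\log(1/\sigma)} .$$
3. *We have $s_m^\sigma\prod_{h=0}^m s_h^{\gamma_*}\lesssim s$.*

*Proof.* Disjointness and the lower bound on $s_h$ follow from $s_{h+1}<s_h/2$. Nodes in $B_h$ and $B_{h+1}$ have separation at most $s_hs_{h+1}/8$, so (2) applies. The assumption $s\ell_0\le8n$ ensures that the boxes do not wrap around the circle and that $2s\le n/e$. Thus (1) gives the bound on $\mu(B_h)$.

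Put $y_h=\log s_h$, so that $y_{h+1}=\sigma y_h+\log y_h$. The first inequality of part 2 follows from $y_h\le R$. For the second, write
$$y_h=\sigma^hy_0\prod_{t<h}\Big(1+\frac{\log y_t}{\sigma y_t}\Big).$$
The product is bounded because $y_t\ge(2/(1+\sigma))^{m-t}$. The bound on $m$ follows from $\log F<y_m\le C\sigma^mR$.

The product in part 3 equals $s\prod_{h<m}(s_{h+1}/s_h^\sigma)=s\prod_{h<m}y_h\le sR^m$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Upper Bound on the Index

**Lemma B.1.** *W.h.p., $\mathrm{HPI}(i,j)\lesssim1/D$.*

*Proof.* Define
$$Z_i=\sum w_{z_l}\prod_{t=1}^lw_{z_t}^{-\gamma_*}.$$
The sum is over simple paths $(i=z_0,\dots,z_l)$ with $0\le l\le T$ whose other nodes are random. Define $Z_j$ in the same way. For every point $u$, (1) and (2) give
$$\int\mathbf 1\{z\sim u\}\,w_z^{1-\gamma_*}\,\mu(dz)\le Cw_u\int_1^n w\cdot w^{\sigma}\cdot w^{-2-\sigma}\,dw\le\Lambda w_u .$$
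Apply the Mecke formula and integrate out $z_l,z_{l-1},\dots,z_1$ in turn. This gives $\mathbb EZ_i\le2\Lambda^Tw_i$. By Markov's inequality, w.h.p. $Z_i\le\Lambda^{T+1}w_i$, and likewise for $j$.

Every path counted by HPI has a step $u\to v$ with $|u-v|\ge\Delta/T$, and hence with $w_uw_v\ge\Delta/(3T)$. Cutting this step leaves one path counted in $Z_i$ and one counted in $Z_j$. On $\mathcal G$ we conclude that
$$\mathrm{HPI}(i,j)\le\Lambda^T\,\frac{3T}{\Delta}\,Z_iZ_j\lesssim\frac{w_iw_j}{\Delta}.\qquad∎$$

### B.2 Lower Bound on the Index

Put $K=(\log R)^{1/4}$, $F_i=\max(w_i,K)$ and $F_j=\max(w_j,K)$. Call $(s,s')$ *admissible* if $ss'=4\Delta$ and both of the following hold:

- either $s=w_i$, or $s>F_i$ and $\max(F_i,\varphi(s))\le s'$;
- either $s'=w_j$, or $s'>F_j$ and $\max(F_j,\varphi(s'))\le s$.

**Lemma B.2.** *Let $i,j$ be distant, let $(s,s')$ be admissible, and fix $\gamma\ge\gamma_*$. W.h.p., if the pair is connected, then*
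$$P_\gamma(i,j)\gtrsim D^{-1}\exp\Big(-(\gamma-\gamma_*)\big[\psi_{a-\delta}(\log s)+\psi_{b-\delta}(\log s')\big]\Big),$$
*and some path from $i$ to $j$ with at most $T$ steps has a product of intermediate degrees $\lesssim\Delta^{1/\gamma_*}$. If $w_i,w_j\ge K$, then the pair is connected w.h.p.*

*Proof.* We work on $\mathcal G$ and construct a family of simple paths from $i$, called half-paths. Each has at most $H+o(\log R)$ steps, stays within separation $\Delta/4$ of $i$, and ends at popularity at least $s$. The weight of a half-path is the product of $k^{-\gamma}$ over its nodes other than $i$. The family will have total weight
$$\gtrsim\frac{w_i}{s}\exp\big(-(\gamma-\gamma_*)\,\psi_{a-\delta}(\log s)\big). \tag{4}$$

If $s=w_i$, the path with no steps suffices. Otherwise take the ladder with top $s$ and floor $F_i$. Admissibility gives $s\ell_0\le4\Delta\le8n$, so its boxes lie within $\Delta/4$ of $i$. By Lemma A.2 and the Chernoff bound, every box contains at least half its expected number of nodes, except with probability at most $\sum_hs_h^{-c}=O(K^{-c})$.

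**Case 1: $w_i\ge K$.** Every node of $B_m$ is adjacent to $i$. Choosing one node from each of $B_m,\dots,B_0$ gives at least $c\,w_is_m^{-\sigma}$ half-paths. Each has degree product $\lesssim\prod_hs_h$.

**Case 2: $w_i<K$.** W.h.p. at most $K^3$ nodes lie within $K^2/24$ of $i$. W.h.p. they include a node of popularity in $[K,2K]$ on each side of $i$, since the expected number on each side is at least $cK^{1-\sigma}$. Choose one on each side and call them *guards*. Let $J$ be the closed arc between them that contains $i$. By (2), each guard is equal or adjacent to every node of $B_m$.

Suppose the pair is connected. Take a simple path from $i$ to $j$, and let $u\to v$ be its first step out of $J$. The shorter arc from $u$ to $v$ contains a guard $z$.

- If $w_u\ge K/6$, then $|u-z|\le K^2/12\le w_uw_z/2$. So $u$ is equal or adjacent to $z$.
- If $w_u<K/6$, then $|v-z|\le|v-u|\le3w_uw_v\le w_vw_z/2$. So $v$ is adjacent to $z$.

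By Lemma A.1(2), the nodes in $J$ have popularity at most $\Lambda^2$. None of them is adjacent to $j$, because $\Delta\ge Dw_j$ and $D$ exceeds every fixed power of $\Lambda$. Thus $v$ is a random node, and Lemma A.1(3) gives $w_v\le\Lambda^{5/\sigma}$. In particular, $|v-i|\le\Lambda^{O(1)}\le\Delta/4$.

Follow the path to $u$ or $v$, move to $z$, climb the ladder, and erase loops. Apart from ladder nodes, the resulting half-path uses at most $K^3+2=o(\log R)$ nodes, each of degree $\Lambda^{O(1)}$. Its degree product is again $\lesssim\prod_hs_h$. One half-path is enough here, since $w_is_m^{-\sigma}\le K\lesssim1$.

**Total weight.** In both cases, Lemma A.2(3) shows that the total weight is
$$\gtrsim w_i\,s_m^{-\sigma}\prod_hs_h^{-\gamma}\ \gtrsim\ \frac{w_i}{s}\prod_hs_h^{-(\gamma-\gamma_*)} .$$
For $h\le m$ we have $a<\log s_h\le\sigma^h\log s+\delta$. Therefore
$$\sum_h\log s_h\le\psi_{a-\delta}(\log s)+O(\log^2R),$$
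which proves (4).

Repeat the construction at $j$ with $s'$. The two families use disjoint nodes. Their final nodes have separation at most $3\Delta/2\le ss'/2$, so they are adjacent. Every choice of two half-paths thus gives a different simple path, with at most $2H+o(\log R)\le T$ steps. Multiplying the two bounds (4) proves the first claim.

The second claim follows from $\psi_{a-\delta}(x)\le x/\gamma_*$. For the last claim, note that only Case 2 assumed connectivity. ∎

### B.3 Completing the Proof

Assume $w_i\ge w_j$, and take $s=\max(w_i,2\sqrt\Delta)$ and $s'=4\Delta/s$. Then
$$s\ge s'\ge\sqrt D\,w_j>F_j .$$
Also, either $s=w_i$ or $s=s'>F_i$. So $(s,s')$ is admissible. Lemma B.2 with $\gamma=\gamma_*$ gives $\mathrm{HPI}\gtrsim1/D$, together with the connectivity statement. Combining this with Lemma B.1 and (3) proves Theorem 4.1. ∎

## Appendix C. Proofs of Theorems 5.1 and 5.3

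By (3), Theorem 5.1 is equivalent to
$$D^{-1}e^{-(\gamma-\gamma_*)\Psi^-}\ \lesssim\ S(i,j)\ \lesssim\ D^{-1}e^{-(\gamma-\gamma_*)\Psi^+}. \tag{5}$$

### C.1 The Lower Bound in (5)

Choose $x\in I$ at which the infimum defining $\Psi^-$ is attained up to an additive $1$. The interval $I$ has length at least $c\log^2R$. So there is $x'\in I$ with $|x'-x|\le\delta$ that is at least $\delta$ from both ends of $I$.

Put $s=2e^{x'}$ and $s'=2e^{L-x'}$. Both exceed $e^{\sigma L/(1+\sigma)}\ge\max(F_i,F_j)$. Moreover,
$$\log s'-\sigma\log s\ge L-(1+\sigma)x'\ge\delta\ge\log\log s,$$
so $\varphi(s)\le s'$. Symmetrically, $\varphi(s')\le s$. Thus $(s,s')$ is admissible.

The function $\psi_a$ is nondecreasing, and its definition gives
$$\psi_a(x+t)\le\psi_{a-t}(x)+\frac{t}{1-\sigma}\qquad(t\ge0).$$
Since $\log s\le x+2\delta$, we get $\psi_{a-\delta}(\log s)\le\psi_{a-3\delta}(x)+O(\log R)$. The same holds at $j$ with $L-x$. Lemma B.2 now gives the lower bound for $P_\gamma$. The bound for the Katz index follows from $\mathrm{Katz}_\gamma\ge\beta^TP_\gamma$.

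### C.2 The Upper Bound for Simple Paths

For an integer $p\in[0,R]$, put $\tau_h=\exp(\sigma^hp-\delta)$ for $h\ge0$. The *thresholds* of $(i,p)$ are those $\tau_h$ that exceed $w_i$. There are $O(\log R)$ of them. Let $\Pi_i(p)$ be their product.

A walk from $i$ *climbs to $p$* if, for each threshold, it visits a node of at least that popularity, and the first such visits occur at distinct times. The condition is empty if there are no thresholds. We use the same definitions at $j$.

Suppose $p=\lfloor x\rfloor$ and $\sigma^hx>a+3\delta$. Then $\tau_h$ is a threshold, and $\log\tau_h\ge\sigma^hx-\delta-1$. All thresholds exceed $1$. Hence
$$\Pi_i(\lfloor x\rfloor)\,\Pi_j(\lfloor L-x\rfloor)\gtrsim e^{\Psi^+}\qquad\text{for all }x\in I. \tag{6}$$

An *excursion* is a walk from $i$ to $j$ with at most $\Lambda$ steps whose intermediate nodes are all random.

**Lemma C.1.** *On $\mathcal G$, every excursion has a step $u\to v$ with $w_uw_v\ge\Delta/(3\Lambda)$ and the following property. For some $x\in I$, the part from $i$ to $u$ climbs to $\lfloor x\rfloor$, and the reversed part from $j$ to $v$ climbs to $\lfloor L-x\rfloor$.*

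*Proof.* Take the step of largest separation. By (2), it satisfies the stated inequality. Let $M$ and $M'$ be the largest popularities in the two parts. We first find $x\in I$ such that
$$M\ge e^x/\Lambda^3,\qquad M'\ge e^{L-x}/\Lambda^3 .$$
By symmetry, assume $w_u\ge w_v$.

If $\log w_u\le L/(1+\sigma)$, take $x=\max(\log w_u,L/2)$. Both inequalities follow from $w_uw_v\ge e^L/(3\Lambda)$.

Otherwise take $x=L/(1+\sigma)$. Then $M\ge w_u>e^x>w_i$, so $u$ is a random node. Lemma A.1(3), applied to the reversed walk from $j$ to $u$, gives $M'\ge e^{\sigma x}/\Lambda^3=e^{L-x}/\Lambda^3$.

Now put $p=\lfloor x\rfloor$. Since $(1-\sigma)\delta\ge3\log\Lambda$, we have $M\ge\tau_0$ and $\tau_h^\sigma/\Lambda^3\ge\tau_{h+1}$. The first node to reach a threshold $\tau_h$ is random. By Lemma A.1(3), a node of popularity at least $\tau_{h+1}$ occurs strictly earlier. So the first part climbs to $p$. The same argument applies to the second part. ∎

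On $\mathcal G$, each first visit to a threshold $\tau_h$ contributes a degree of at least $\tau_h/\Lambda$. All other degrees along the excursion are at least $1$. By (6), every excursion therefore satisfies
$$\prod_{t=1}^{l-1}k_{z_t}\gtrsim e^{\Psi^+}. \tag{7}$$
Every path counted by $P_\gamma$ is an excursion. Thus $P_\gamma\lesssim\mathrm{HPI}\cdot e^{-(\gamma-\gamma_*)\Psi^+}$, and Lemma B.1 gives the upper bound in (5) for $P_\gamma$.

### C.3 The Upper Bound for the Katz Index

Walks repeat nodes, so the first-moment argument of Lemma B.1 does not apply. Instead we expose the random nodes in order of popularity.

Let $Y_i(p)$ be the sum of $\prod_{t<l}k_{z_t}^{-1}$ over the walks $(i=z_0,\dots,z_l)$ with $0\le l\le\Lambda$ that avoid $j$ and climb to $p$. Define $Y_j(p)$ symmetrically.

**Lemma C.2.** *W.h.p., $Y_i(p)\lesssim\Pi_i(p)^{-\sigma}$ for all integers $p\in[0,R]$, and likewise for $j$.*

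*Proof.* For a finite point set $\omega$, consider the graph on $\omega\cup\{i\}$. Give each step out of a node $z$ the *mass*
$$\frac1{\max(\deg_\omega z,\ w_z/\Lambda)} .$$
The mass of a walk is the product over its steps. The walks of a given length from a given node have total mass at most $1$. Adding points to $\omega$ cannot increase the mass of a walk.

Fix $p$, and list the thresholds in increasing order as $\tau_{(1)}<\dots<\tau_{(q)}$. For $h\le q$, let $\omega_h$ be the set of random nodes with popularity below $\tau_{(h)}$. Let $\omega_{q+1}$ be the set of all random nodes.

Let $Q_h$ be the total mass, in the graph on $\omega_{h+1}\cup\{i\}$, of the following walks from $i$. They have at most $\Lambda$ steps, first reach $\tau_{(1)},\dots,\tau_{(h)}$ at strictly increasing times, and stop at the last of these times. The walk with no steps gives $Q_0=1$.

A walk counted by $Q_h$ has three parts:

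1. a walk counted by $Q_{h-1}$;
2. a possibly empty walk within $\omega_h\cup\{i\}$, ending at some node $z$;
3. one step from $z$ to a node of popularity at least $\tau_{(h)}$.

Bound the masses of the first two parts by their masses in $\omega_h\cup\{i\}$. Given the first part, the choices for the second have total mass at most $\Lambda$. The last step has mass at most $\Lambda/w_z$. The nodes outside $\omega_h$ are independent of $\omega_h$, so by (1) and (2) the conditional expected number of choices for that step is at most $Cw_z\tau_{(h)}^{-\sigma}$. Therefore
$$\mathbb E[Q_h\mid\omega_h]\le C\Lambda^2\,\tau_{(h)}^{-\sigma}\,Q_{h-1}.$$

It follows that $\mathbb EQ_q\le(C\Lambda^2)^q\,\Pi_i(p)^{-\sigma}$. On $\mathcal G$, the factor $1/k_z$ of a step is at most its mass, so $Y_i(p)\le(\Lambda+1)Q_q$. Finally, $Q_q$ exceeds $\Lambda$ times its mean with probability at most $1/\Lambda$, and there are only $O(R)$ values of $p$. ∎

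Split an excursion as in Lemma C.1. Its $1$-weight is the product of the terms that its two parts contribute to $Y_i$ and $Y_j$, multiplied by
$$\frac{k_ik_j}{k_uk_v}\le\frac{3\Lambda^5}{D}.$$
There are $O(R^2)$ possible pairs $(\lfloor x\rfloor,\lfloor L-x\rfloor)$. By Lemma C.2 and (6), the excursions have total $1$-weight $\lesssim D^{-1}e^{-\sigma\Psi^+}$. Now use (7) and the identity $\sigma+(\gamma-1)=\gamma-\gamma_*$. For $\gamma\ge1$, the excursions have total $\gamma$-weight
$$\lesssim D^{-1}e^{-(\gamma-\gamma_*)\Psi^+}.$$

It remains to pass from excursions to all walks. Cut a walk of at most $\Lambda$ steps at its first visit to $j$, and at its last visit to $i$ before then. This gives a closed walk at $i$, an excursion, and a closed walk at $j$. The factor contributed by each closed walk is at most its probability under the simple random walk. Summing over both closed walks therefore costs a factor of at most $(\Lambda+1)^2$.

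The walks of any one length have total $\gamma$-weight at most $k_i\le\Lambda n$. So lengths above $\Lambda$ contribute at most $\Lambda n\beta^\Lambda/(1-\beta)=e^{-\Omega(R^2)}$. This is negligible, because the right side of (5) is at least $e^{-O(R)}$. Theorem 5.1 follows. ∎

### C.4 Proof of Theorem 5.3

Choose $\varepsilon'\in(\varepsilon,\varepsilon_0)$ and put $d_0=(2-\sigma)R$. Consider the following four placements of the query pair.

| Placement | $a=b$ | $L$ | $d_{ij}$, up to $o(R)$ |
|---|---|---|---|
| 1 | $\sigma R/4-\sqrt R$ | $R/2-R^{2/3}$ | $d_0$ |
| 2 | $\sigma R/4-\sqrt R$ | $R/2$ | $d_0$ |
| 3 | $\log R$ | $(\gamma_*/2-\varepsilon')R$ | $d_0-2\varepsilon'R$ |
| 4 | $\log R$ | $(\gamma_*/2+\varepsilon')R$ | $d_0+2\varepsilon'R$ |

All four exist and are distant, because $\varepsilon'<\sigma\gamma_*/8$. They satisfy the hypothesis of Theorem 5.1, and they are connected w.h.p. by Theorem 4.1.

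In placement 1 we have $\sigma L/2<a-3\delta$. Taking $x=L/2$ gives $\Psi^-\le R/2$.

In placement 2, both $x$ and $L-x$ exceed $a+3\delta$ for every $x\in I$. One of them is at least $L/2$, and $\sigma L/2>a+3\delta$. Hence $\Psi^+\ge R/2+\sigma R/4$.

Call a number *typical* for a placement if it satisfies the bounds on $S$ in Theorem 5.1. Any typical values $S_1,\dots,S_4$ satisfy
$$\log\frac{S_1}{S_2}\ge\frac{(\gamma-\gamma_*)\sigma R}{4}-o(R),\qquad \log\frac{S_3}{S_4}=\frac{2\gamma\varepsilon'R}{\gamma_*}+o(R).$$
The second relation is the calculation of Corollary 5.2. Since $\varepsilon'<\varepsilon_0$, we get $S_1/S_2>S_3/S_4$.

Suppose that each placement has a typical value at which the error is at most $\varepsilon R$. Then the estimate in placement 3 is smaller than that in placement 1. The estimate in placement 2 is smaller than that in placement 4.

The normalization takes one value $\chi_1$ in placements 1 and 2, and one value $\chi_3$ in placements 3 and 4. Since $f$ is nonincreasing,
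$$\chi_3S_3>\chi_1S_1,\qquad \chi_1S_2>\chi_3S_4 .$$
These inequalities give $S_1/S_2<S_3/S_4$, a contradiction. So in some placement every typical value has error above $\varepsilon R$. The index is typical w.h.p., which completes the proof. ∎

## Appendix D. Proof of Theorem 5.4

Discard isolated nodes, and let $V$ be the remaining node set. A *route* means a walk in case (a), and a simple path with at most $T$ nodes in case (b). In case (b), put $g(k)=k^{-\gamma}$. The *full weight* of a route is the product of $g(k)$ over all its nodes, including both ends.

The *core* is the set of nodes with popularity in $[4\sqrt n,8\sqrt n]$. W.h.p. $\mathcal G$ holds, $|V|\le n^2$, and the core has at least $cn^{\gamma_*/2}$ nodes. By (2), the nodes of popularity at least $4\sqrt n$ then form a clique.

### D.1 The Gain from an Extra Step

**Lemma D.1.** *There are constants $c_0,C_0,q_0>0$ such that w.h.p. some $\lambda\ge n^{c_0}$ has the following properties. In case (b) we require $q\le T$.*

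1. *The routes with $q$ nodes have total full weight at most $n^{C_0}\lambda^q$.*
2. *For distinct core nodes $u,v$ and $q\ge q_0$, the routes from $u$ to $v$ with $q$ nodes have total full weight at least $n^{-C_0}\lambda^q$. In case (b), the routes inside the core suffice.*

*Proof.* **Case (a).** Let $\lambda$ be the spectral radius of the symmetric matrix
$$A_{uv}=\sqrt{g(k_u)g(k_v)}\;\mathbf 1\{u\sim v\}.$$
The routes from $u$ to $v$ with $q$ nodes have total full weight $\sqrt{g(k_u)g(k_v)}\,(A^{q-1})_{uv}$.

W.h.p. each core node $u$ has at least $c\sqrt n$ neighbors of popularity at most $2$. Hence
$$\lambda^2\ge\sum_vA_{uv}^2\ge c\sqrt n\,(16\Lambda^2\sqrt n)^{-\gamma}\ge n^{(1-\gamma)/3}.$$
We take $c_0=(1-\gamma)/6$. Part 1 follows because the entries of $A^{q-1}$ sum to at most $|V|\lambda^{q-1}$.

For part 2, take a nonnegative unit eigenvector for $\lambda$, and let $z$ be a node where it is largest. The eigenvalue equation at $z$ gives $\lambda\le k_z$, so $w_z\ge n^{c_0/2}$. The spectral theorem gives $(A^{2t})_{zz}\ge\lambda^{2t}/|V|$ for all $t\ge0$.

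W.h.p. every node of popularity $w\in[n^{c_0/2},4\sqrt n)$ has a neighbor of popularity at least $\min(w^{2/(1+\sigma)},4\sqrt n)$. Indeed, by (1) and (2), the expected number of such neighbors is at least $cw^{(1-\sigma)/(1+\sigma)}$, which allows a union bound. So $z$ is within a bounded number of steps of the clique.

There is thus a walk of bounded length from $u$ to $z$. Since the clique contains a triangle, there are also walks of bounded length and of either parity from $z$ to $v$. Between these walks, insert the closed walks at $z$ of the required even length. Each of the boundedly many other steps costs at most a fixed power of $n$, because $g(k)\ge n^{-2}$ and $\lambda\le n^2$. This proves part 2.

**Case (b).** Take $\lambda=n^{(\gamma_*-\gamma)/2}$. For $2\le q\le T$, the core contains at least $(cn^{\gamma_*/2}-T)^{q-2}$ simple paths from $u$ to $v$ with $q$ nodes. Each has full weight at least $(8\Lambda\sqrt n)^{-\gamma q}$. Since $\Lambda^{O(T)}=n^{o(1)}$, part 2 follows.

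For part 1, put $\vartheta=(1+\sigma+\gamma)/2<1$. Then $\min(ww',n)\le\lambda(ww')^\vartheta$. Consider the sum of $\prod w^{-\gamma}$ over the simple paths on $q$ random nodes. By the Mecke formula, its expectation is at most
$$C^qn\int\prod_{t<q}\min(w_tw_{t+1},n)\prod_{t\le q}w_t^{-2-\sigma-\gamma}\,dw_t\ \le\ C^qn\lambda^q\Big(\int_1^n\frac{dw}{w}\Big)^q .$$
By Markov's inequality and $\mathcal G$, these paths w.h.p. have total full weight at most $n^2\lambda^q$ for every $q\le T$.

The query nodes cut a general simple path into at most five such pieces. Their positions on the path can be chosen in at most $(T+1)^4$ ways. This proves part 1 with $C_0=11$. ∎

### D.2 Routes to the Core

Fix a constant $F\ge s_*$. At a query node $u$, take the ladder with top $4\sqrt n$ and floor $F$. Shrink its last box $B_m$ to separation $s_m/16$ from $u$, so that its nodes are adjacent to $u$. Since $s_m^\sigma\le F$, the shrunken box has intensity at least $c/F$.

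Let $E_u(F)$ be the event that every box is nonempty. The boxes are disjoint, so Lemma A.2(1) gives
$$\mathbb P(E_u(F))\ge(1-e^{-c/F})\prod_{t\ge1}\big(1-(2^tF)^{-c}\big)=:p(F)>0 .$$
On $E_u(F)\cap\mathcal G$, Lemma A.2(2) gives a simple path from $u$ to the core with at most
$$H+C-\frac{\log\log F}{\log(1/\sigma)} \tag{8}$$
steps. Only its last node is in the core. Its degree product is at most $n^{C_1}$, where $C_1$ does not depend on $F$.

### D.3 The Closer Pair Starts Slowly

By the Harris–FKG inequality for Poisson processes (Last and Penrose, 2017), increasing events are positively correlated. So $E_i(s_*)\cap E_j(s_*)$ has probability at least $p_0=p(s_*)^2$.

For $\eta\in(0,1)$, define the region
$$U=\Big\{z:\ \min(|z-i|,|z-j|)\le\frac{\eta\,w_z^{1+\sigma}}{(1+\log w_z)^2}\Big\}.$$
By (1), $\mu(U)\le C\eta$. Choose the constant $\eta$ so that $\mu(U)\le p_0/2$. Let $E$ be the event that $E_i(s_*)\cap E_j(s_*)$ holds and $U$ contains no random node. Then $\mathbb P(E)\ge p_0/2$.

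On $E\cap\mathcal G$, consider any walk from $i$ or $j$. Let $y_t$ be the logarithm of the largest popularity seen by time $t$, so $y_0=0$. If $y_t>y_{t-1}$, the node visited at time $t$ is random, and it lies within $3t\,e^{y_{t-1}+y_t}$ of the start. Since it is outside $U$,
$$\sigma y_t\le y_{t-1}+2\log(1+y_t)+\log(3t/\eta).$$
This inequality also holds when $y_t=y_{t-1}$.

Using $2\log(1+y)\le\sigma y/2+C$, we first obtain $y_t\le C^t$. Substituting this into the logarithm gives $\sigma y_t\le y_{t-1}+Ct$. Multiplying by $\sigma^{t-1}$ and summing gives $y_t\le C_2\sigma^{-t}$.

Since $\sigma^{-H}\le R$, we can choose a constant integer $M$ such that $l_0=H-M$ satisfies
$$\sum_{t\le l_0}C_2\sigma^{-t}\le\frac\varepsilon4\log n .$$
There are then at most $\Lambda^{l_0}n^{\varepsilon/4}\le n$ walks of $l_0$ steps from each of $i$ and $j$. They stay within $3l_0n^{\varepsilon/2}<n^\varepsilon/2$ of their start. So $W_l(i,j)=0$ for $l\le2l_0$.

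For $l>2l_0$, remove the first and last $l_0$ steps and apply Lemma D.1(1) to the remainder. Since $g\le1$,
$$W_l(i,j)\le n^{C_0+2}\,\lambda^{\,l-2l_0+1}. \tag{9}$$

### D.4 The Antipodal Pair Starts Quickly

Choose a constant integer $M'\ge q_0$ with $2c_0M'\ge2C_0+2C_1+4$. Then choose the constant $F$ so large that (8) is at most $l_0-M'$.

The ladders at $i'$ and $j'$ have popularity at most $8\sqrt n$, and they lie within separation $o(n)$ of those nodes. The ladders at $i$ and $j$, and the points of $U$ with popularity at most $8\sqrt n$, lie within $o(n)$ of $i$. The events $E$, $E_{i'}(F)$ and $E_{j'}(F)$ thus depend on disjoint regions and are independent. They hold together with all the w.h.p. events above with probability at least
$$\tfrac12\,p_0\,p(F)^2-o(1).$$

On this event all four query nodes are joined to the core, so they lie in one component. The paths from $i'$ and $j'$ reach distinct core nodes, each in at most $l_0-M'$ steps. For $l>2l_0$, join them by the routes of Lemma D.1(2). In case (b), the resulting paths are simple. We obtain
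$$W_l(i',j')\ge n^{-C_0-2C_1}\,\lambda^{\,l-2l_0+1+2M'} .$$
By (9) and the choice of $M'$, this is at least $n^2W_l(i,j)\ge N\,W_l(i,j)$. For $l\le2l_0$, the inequality holds because $W_l(i,j)=0$. ∎
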